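# The Worst-Case Cost of Blinding in Outcome Sampling under the Sharp Null

Claude

*Autonomous unpublished manuscript*

## Abstract

When the primary outcome of a randomized trial is measured in a subsample, the subsample may have to be chosen without the treatment code. Wang, Zhang, Yang and Li (2026) showed that, for their weighted estimator, this costs nothing to first order when treatment has no effect. We determine how far that conclusion extends to all procedures that are exactly unbiased for the complete-data treatment difference. We assume 1:1 complete randomization, constrain the expected number of measurements, and compare variances under the sharp null. If a procedure uses the code and measures a small fraction $\rho$ of the outcomes, a blinded procedure matches its variance with $O\{\log^{3/2}(1/\rho)\}$ times as many measurements, whatever the joint distribution of the outcomes. A construction shows that this order cannot be improved. For Gaussian outcomes with known mean and covariance, in large trials, the worst-case factor lies between $2\log(1/\rho)$ and $(1+\sqrt2)\log(1/\rho)$ to leading order. A homoskedastic linear model attains the lower value. With paired Gaussian outcomes of correlation one half and $\rho=0.4$, every blinded procedure needs at least 28% more measurements in a large trial.

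## 1 Introduction

A trial with an expensive outcome can measure it for only some participants and still estimate without bias the treatment difference that complete measurement would have given. The person who chooses those participants is usually blinded. It is then natural to ask how many additional measurements blinding can require.

Wang et al. (2026) studied this question for an augmented inverse probability weighted estimator with sequentially updated predictions and probabilities, building on Gilbert et al. (2014) and Zrnic and Candès (2024). Their Theorem 8 splits the loss into a term for unequal residual variances and a term for the treatment effect. Both vanish under the sharp null. Their Corollary 9 then shows that the blinded design matches the unblinded oracle, provided that the working models are learned consistently.

That comparison fixes the form of the estimator, and so omits another use of the code. An unblinded statistician can select participants whose unknown prognostic effects cancel between the arms, as in balanced sampling (Deville and Tillé, 2004). Those effects then need not be learned. The difference matters when there are too many of them to estimate from the measured outcomes.

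Existing optimality results do not quantify this advantage. The bound of Godambe and Joshi (1965) assumes independent outcomes, and Mukerjee and Sengupta (1989) treated correlated outcomes for linear estimators of a fixed total. Aronow and Lopatto (2026) studied minimax unbiased estimation with bounded outcomes. Armstrong (2022) gave bounds for adaptive designs near a fixed distribution. Cytrynbaum (2026) studied the limits of covariate balance when the assignment itself is being designed. Outside trials, Balasubramanian et al. (2026) studied query-dependent reading for quantized inner products. We know of no earlier comparison of blinded and unblinded measurement budgets over all unbiased procedures.

We give that comparison under 1:1 complete randomization and the sharp null, with budgets fixed in expectation. The worst-case ratio of the budgets has exact order $\log^{3/2}(1/\rho)$. The upper bound needs no outcome model, because it converts any unblinded procedure into a blinded one by running it on dummy treatment codes. For Gaussian outcomes with known mean and covariance, the order is $\log(1/\rho)$. In one Gaussian model, the sampling variance of every procedure of the form used by Wang et al. can also be reduced by a factor of about $1/\{\rho\log^2(1/\rho)\}$ without unblinding.

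Several tools come from other work. Conditioning on the record of a run is standard in communication complexity (Kushilevitz and Nisan, 1997), and our use of entropy to limit selection effects follows Russo and Zou (2020). We also use randomized debiasing (Rhee and Glynn, 2015), a sampling theorem of Dolbeault and Cohen (2022), secret sharing (Ito et al., 1989), and a determinantal identity of Mutný et al. (2020).

Section 2 defines the procedures, and Section 3 states the bounds. Section 4 gives two Gaussian examples, and Section 5 describes the limits of the results. Appendix A contains the proofs.

## 2 Trial and sampling design

There are $n$ participants, with $n$ even, and we condition on their baseline variables. Let $h_i=1$ for treatment and $h_i=-1$ for control. The code $h$ is uniform over sign vectors with zero sum, so

$$
\mathbb E(hh^\top)=\frac n{n-1}\left(I-\frac{\mathbf 1\mathbf 1^\top}{n}\right). \tag{1}
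$$

For an outcome vector $y\in\mathbb R^n$, the complete-data difference is $\Delta_n=2T/n$, where $T=h^\top y$.

A *procedure* measures outcomes one at a time. Each choice, including the decision to stop, is a measurable function of $h$, an independent random seed, and the outcomes already measured. The procedure ends with a measured set $S$ and reports $\widehat\Delta=2\widehat T/n$, a function of the same information. It is *blinded* if the measurement choices do not use $h$. The final estimate may always use $h$.

A procedure is *unbiased* if the average of $\widehat T$ over the seed equals $T$ for every $h$ and every $y\in\mathbb R^n$. This is the property in Theorem 1 of Wang et al. (2026). It does not involve the null hypothesis or an outcome model.

We compare precision under the sharp null, where the outcome vector $Y$ is independent of $h$. For fixed $y$, define

$$
v(y)=n\,\mathbb E(\widehat\Delta-\Delta_n)^2,\qquad N(y)=\mathbb E|S|,
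$$

with expectations over $h$ and the seed. An unbiased procedure has $n\operatorname{Var}(\widehat\Delta)=n\operatorname{Var}(\Delta_n)+\mathbb Ev(Y)$, and only the second term depends on the procedure.

Given a distribution of $Y$, let $V_U(\rho)$ be the infimum of $\mathbb Ev(Y)$ over unbiased procedures with $\mathbb EN(Y)\le\rho n$. Let $V_B(\rho)$ be the infimum over those that are also blinded. Both are zero for $\rho\ge1$. The coordinates of $Y$ may be dependent, as they are when an unknown regression function is given a prior.

Throughout, $L=\log(e/\rho)$. The symbol $\lesssim$ denotes inequality up to an absolute constant, in the semidefinite order for matrices.

## 3 Cost of blinding

### 3.1 Arbitrary outcomes

**Theorem 1 (Matching an unblinded procedure).** *There is an absolute constant $C$ with the following property. Let $1/n\le\rho\le1/2$. For every unbiased procedure, there is a blinded unbiased procedure whose variance $v'$ and expected sample size $N'$ satisfy*

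$$
v'(y)\le v(y),\qquad N'(y)\le CL^{3/2}\{\rho n+N(y)\}
$$

*for every $y\in\mathbb R^n$. Hence, for every distribution of $Y$,*

$$
V_B(2C\rho L^{3/2})\le V_U(\rho).
$$

The blinded statistician runs the given procedure on independently generated codes. A sample of about $\rho n$ participants conveys only $O(\rho nL)$ bits about the code that produced it. This limits the total size of the directions in which the procedure can exploit the code. Further runs and measurements correct for those directions.

**Theorem 2 (The exponent cannot be reduced).** *There are absolute constants $c,\rho_0>0$ such that, for each $0<\rho\le\rho_0$ and all sufficiently large even $n$, some distribution of $Y$ with finite second moments satisfies*

$$
V_B(c\rho L^{3/2})>V_U(\rho),\qquad V_B(\rho)\ge cL^{3/2}V_U(\rho).
$$

This lower bound covers fully sequential designs and nonlinear estimators, even when the distribution of $Y$ is known. Together, the two theorems determine the worst-case cost of blinding up to a constant.

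### 3.2 Gaussian outcomes

Suppose that $Y\sim N(\mu,\Sigma)$, where $\mu$ and $\Sigma$ are known and $\Sigma$ has eigenvalues $\lambda_1,\ldots,\lambda_n>0$. Define

$$
V_\Sigma(\rho)=\frac4{n-1}\min\left\{\sum_{j=1}^n\frac{1-\pi_j}{\pi_j}\lambda_j:\ 0<\pi_j\le1,\ \sum_j\pi_j\le\rho n\right\}.
$$

This is the Neyman criterion used by Wang et al., with eigenvalues in place of residual variances. A similar allocation over singular values is used in gradient compression (H. Wang et al., 2018). Here only individual outcomes can be measured, yet the criterion remains nearly attainable.

**Theorem 3 (Bounds for Gaussian outcomes).** *Let $0<\rho<1$, and put*

$$
c_0=2(\sqrt2-1),\qquad \ell=L+\frac{\log n}{\rho n},\qquad \Gamma=1+2\sqrt\ell+2\ell .
$$

*Then*

1. $V_\Sigma(\rho+1/n)\le V_B(\rho)\le V_\Sigma(c_0\rho)$;
2. $V_U(\rho)\ge V_\Sigma(\Gamma\rho+1/n)$.

*In particular, $V_B(\rho')\le V_U(\rho)$ for $\rho'=(\Gamma\rho+1/n)/c_0$.*

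Part 1 determines the blinded budget for any target variance to within a factor of 1.21, apart from one measurement. As $n\to\infty$ and then $\rho\to0$, the ratio $\rho'/\rho$ is $\{1+\sqrt2+o(1)\}L$. The additional factor $\sqrt L$ in Theorem 2 therefore cannot occur in this model.

## 4 Examples

### 4.1 Paired outcomes

Let the participants form independent pairs, with standard normal outcomes and correlation $1/2$ within each pair. Randomization ignores the pairs. Given a shared pair effect, the outcomes are independent and homoskedastic, so both blinding terms of Wang et al. are zero. All values below are limits as $n\to\infty$.

The eigenvalues are $3/2$ and $1/2$. Theorem 3 and the Cauchy–Schwarz inequality give

$$
V_B(\rho)\ge\frac{2+\sqrt3}{\rho}-4 .
$$

An unblinded design can treat each pair independently as follows. If its members are in the same arm, with probability $\alpha$ measure one of them at random. Otherwise, with probability $\alpha/\sqrt8$ measure both. Weight each outcome by its inverse inclusion probability.

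The two kinds of pair are equally frequent, and their contributions to $\widehat T$ have second moments $4/\alpha$ and $\sqrt8/\alpha$. Thus $\rho=\alpha(1+2^{-1/2})/4$ and

$$
V_U(\rho)\le\frac{(1+2^{-1/2})^2}{\rho}-4 .
$$

At $\rho=0.4$ we have $\alpha=0.937$, and the two bounds are 5.33 and 3.29. A blinded procedure needs a fraction of at least 0.512 to match the unblinded one, an increase of 28%.

### 4.2 A linear model with many covariates

Let $V_A(\rho)$ be the infimum of $\mathbb Ev(Y)$ over procedures of the form studied by Wang et al. Such a procedure visits participants in turn. It chooses a prediction $f_i$ and a probability $\pi_i>0$ from the earlier data, draws a measurement indicator $\chi_i$, and reports

$$
\widehat T=\sum_i h_i\{f_i+\chi_i(Y_i-f_i)/\pi_i\}.
$$

We allow $f_i$ and $\pi_i$ to use the code. In either case,

$$
\mathbb E(\widehat T-T)^2=\sum_i\mathbb E\left\{\frac{1-\pi_i}{\pi_i}(Y_i-f_i)^2\right\}. \tag{2}
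$$

Choosing $f_i$ and $\pi_i$ with a dummy code leaves (2) unchanged, so blinding has no cost within this class under the sharp null.

**Proposition 4 (Three levels of precision).** *Let $p=\lfloor\rho L^2n\rfloor$ and $Y=X\beta+\sigma\varepsilon$, where $\sigma^2=\rho/L$. The entries of the $n\times p$ matrix $X$, of $\sqrt p\,\beta$, and of $\varepsilon$ are independent standard normal variables. Condition on $X$. As $n\to\infty$ and then $\rho\to0$, in probability over $X$,*

$$
V_A(\rho)\sim\frac4\rho,\qquad V_B(\rho)\sim4L^2,\qquad V_U(\rho)\sim2L .
$$

*More generally, $V_B(\rho')\sim4\rho L^2/\rho'$ uniformly for $\rho\le\rho'\le3\rho L$.*

A blinded procedure thus needs $\{2+o(1)\}L$ times the unblinded budget. This occurs with no treatment effect, constant residual variance, and participants who are independent given $\beta$.

## 5 Discussion

Under the sharp null, blinding has no cost within the weighted estimators of Wang et al. (2026). Over all unbiased procedures it can have a substantial cost, with worst-case order $\log^{3/2}(1/\rho)$ in measurements. Our examples do not contradict their Corollary 9, because the outcome model cannot be learned consistently from the available budget.

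Budgets here are expectations. Some of our procedures occasionally measure every outcome, and we have not proved corresponding upper bounds under a fixed cap. The construction for Theorem 1 has large constants and need not be computationally efficient. The distribution in Theorem 2 is artificial, and its purpose is to identify the best guarantee that holds without a model. For Gaussian outcomes, the leading constant is determined only between $2$ and $1+\sqrt2$. We have not studied confidence intervals, variances under alternatives, or other randomization schemes.

## Appendix A. Proofs

We repeatedly use the following consequence of sequential measurement.

**(P)** For fixed code and seed, the event $S=s$ is determined by $y_s$. On that event, so is $\widehat T$.

Negative powers of singular matrices denote pseudoinverses. Put $\omega(s)=\min(s,1/s)$, with $\omega(0)=0$. Then

$$
\sum_{j\in\mathbb Z}\omega(2^js)\le4\qquad(s\ge0). \tag{3}
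$$

Other notation is local to each subsection.

### A.1 Proof of Theorem 1

Fix $y$, and put

$$
k=\rho n+N(y),\qquad J=\lceil\log_2(1/\rho)\rceil,\qquad \Lambda=\lceil5C_0\sqrt J\rceil,
$$

where $C_0\ge1$ is the absolute constant in Lemma 7. Thus $J\le\Lambda^2\lesssim L$. *Cost* means the expected number of measurements, counting repeats. The quantity $k$ enters only the analysis.

**Lemma 5 (One dummy run).** *At cost at most $k$, a blinded statistician can produce a symmetric matrix $D$ and a vector $z$ with the following properties. Write $M=\mathbb ED$, $g=z-(I-D)y$, and $R=\mathbb E\|g\|^2$. Then $R<\infty$ and*

$$
0\preceq M\preceq I,\qquad \mathbb ED^2\preceq2M,\qquad \operatorname{tr}M\le4kL,\qquad R\le\frac{n-1}4v(y).
$$

*Moreover, $\mathbb Eg=M^{1/2}\theta_0$ for some $\theta_0$ with $\|\theta_0\|^2\le2R$.*

*Proof.* Run the given procedure with a new code $h$ and a new seed. Let $\tilde h$ and $\tilde T$ be $h$ and $\widehat T$ multiplied by $\sqrt{(n-1)/n}$. Set

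$$
\Omega=\mathbb E(\tilde h\tilde h^\top\mid S),\qquad D=I-\Omega^{1/2},\qquad z=\Omega^{-1/2}\,\mathbb E(\tilde h\tilde T\mid S).
$$

By (P), these can be computed from $(S,y_S)$. They take finitely many values, so $R<\infty$. Equation (1) gives $\mathbb E\Omega\preceq I$, and hence $\mathbb ED^2\preceq2M$. Since also $D\preceq I$, we have $0\preceq M\preceq I$.

Write $e=\tilde T-\tilde h^\top y$. Then $g=\Omega^{-1/2}\mathbb E(\tilde he\mid S)$. Bessel's inequality gives $R\le\mathbb Ee^2=(n-1)v(y)/4$. Unbiasedness gives $\mathbb E(\Omega^{1/2}g)=\mathbb E(\tilde he)=0$, so $\mathbb Eg=\mathbb E(Dg)$. Therefore $(x^\top\mathbb Eg)^2\le2R\,x^\top Mx$ for all $x$, which proves the claim about $\theta_0$.

For the trace, consider any distribution of a sign vector $h$. Put

$$
s_i^2=\mathbb E\operatorname{Var}(h_i\mid h_{<i}),\qquad \xi_i=\{h_i-\mathbb E(h_i\mid h_{<i})\}/s_i,
$$

with $\xi_i=0$ if $s_i=0$. Then $\mathbb E\xi\xi^\top\preceq I$. The entropy in bits of a Bernoulli$(q)$ variable is at most $2\sqrt{q(1-q)}$. The chain rule and Jensen's inequality therefore give

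$$
\operatorname{Ent}(h)\le\sum_is_i=\mathbb E(h^\top\xi)\le\operatorname{tr}\{(\mathbb Ehh^\top)^{1/2}\}.
$$

The last step is Cauchy–Schwarz in an eigenbasis of $\mathbb Ehh^\top$.

Apply this inequality conditionally on $S$. Since $\binom n{n/2}\ge2^n/n$, we have $\operatorname{Ent}(h\mid S)\ge n-\log_2n-\operatorname{Ent}(S)$. Hence

$$
\operatorname{tr}M\le1+\log_2n+\operatorname{Ent}(S).
$$

Comparison with the distribution $\rho^{|s|}/(1+\rho)^n$ gives $\operatorname{Ent}(S)\log2\le N(y)\log(1/\rho)+\rho n$. Finally, $\rho n\ge1$ implies $\log n\le\rho nL$. These bounds give $\operatorname{tr}M\le4kL$. ∎

We use Theorem 1 of Dolbeault and Cohen (2022), for counting measure. For every subspace $W\subset\mathbb R^n$, there is a randomized rule that reads $O(\dim W)$ coordinates of any vector $u$ and returns $\widehat u$ with $\mathbb E\|\widehat u-u\|^2\lesssim\operatorname{dist}(u,W)^2$. Both constants are absolute.

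**Lemma 6 (Working predictions).** *There are blinded estimators $f_1,\ldots,f_J$ of $y$ such that*

$$
\mathbb E\|f_1-y\|^2\lesssim R,\qquad \sum_j2^j\,\mathbb E\|f_j-y\|^2\lesssim\Lambda R,\qquad \sum_j2^{-j}\operatorname{cost}(f_j)\lesssim kL^{3/2}.
$$

*Proof.* Let $m=2^j$, and let bars denote averages over $\Lambda m$ independent dummy runs. Let $\Pi$ project onto the eigenspaces of $\bar D$ with eigenvalues in $[-1/m,1/m]$. Put $W=\ker\Pi$ and $f^\circ=\{(I-\bar D)\Pi\}^{-1}\bar z$. Since $\bar z=(I-\bar D)y+\bar g$,

$$
\operatorname{dist}(y-f^\circ,W)\le2\|\Pi\bar g\|.
$$

Apply the sampling theorem to $y-f^\circ$, and add $f^\circ$ to obtain $f_j$.

For the error, take $x=M^{-1/2}1\{M>1/m\}\theta_0$, where the indicator denotes a spectral projection. Lemma 5 gives

$$
\frac{\|x\|^2}{m}+m\|\mathbb E(g-Dx)\|^2=\theta_0^\top\omega(mM)\theta_0,\qquad \mathbb E\|g-Dx\|^2\le10R.
$$

Also $\|\Pi\bar g\|\le\|x\|/m+\|\bar g-\bar Dx\|$. It follows that

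$$
m\,\mathbb E\|f_j-y\|^2\lesssim\theta_0^\top\omega(mM)\theta_0+R/\Lambda .
$$

Both error bounds follow from (3) and $J\le\Lambda^2$.

For the cost, let $a_i$ be the eigenvalues of $M$. The Hoffman–Wielandt inequality gives

$$
\dim W\le\#\{i:a_i>1/(2m)\}+4m^2\|\bar D-M\|_F^2 .
$$

The last term has mean at most $8m\operatorname{tr}M/\Lambda$. The weighted sum of costs is thus $\lesssim J\Lambda k+(1+J/\Lambda)\operatorname{tr}M\lesssim kL^{3/2}$. ∎

The matrix $M$ may depend on unmeasured outcomes, so functions of it must be estimated. Put $P=I-M$ and $H=(M-D)M^{-1/2}$. Note that $\mathbb E\|Hx\|^2\le2\|x\|^2$.

**Lemma 7 (Unbiased estimation of powers).** *There is an absolute constant $C_0$ for which the following holds. Given $r\ge C_0m$ dummy runs, let $U$ average $(I-D_{i_1})\cdots(I-D_{i_m})$ over ordered tuples of distinct runs. Put $\delta=m/r$. Then $U$ is symmetric, $\mathbb EU=P^m$, and*

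$$
\mathbb E(U-P^m)^2\lesssim\delta\,\omega(mM). \tag{4}
$$

*If $F$ is a function of $M$ with $\|F\|\lesssim1$, then for every $\theta$,*

$$
m\,\mathbb E\|F(U-P^m)M^{1/2}\theta\|^2\lesssim\delta\,\mathbb E\|FH(I-P^m)\theta\|^2+\delta\,\theta^\top\omega(mM)\theta+\delta^2\|\theta\|^2. \tag{5}
$$

*Proof.* Symmetry follows by reversing tuples. Write $I-D_i=P+B_i$, where $\mathbb EB_i=0$ and $\mathbb EB_i^2\preceq2M$. Expansion gives the Hoeffding decomposition $U-P^m=\sum_{q=1}^mU_q$. Here $U_q$ averages the kernel

$$
K_q=\sum_{t_0+\cdots+t_q=m-q}P^{t_0}B_1P^{t_1}\cdots B_qP^{t_q}
$$

over ordered $q$-tuples of distinct runs. Terms involving different sets of runs are orthogonal. Hence $\mathbb E\|U_qx\|^2\le\binom rq^{-1}\mathbb E\|K_qx\|^2$.

*Terms with $q\ge2$.* The kernel is the coefficient of $w^{m-q}$ in $GB_1G\cdots B_qG$, where $G=(I-wP)^{-1}$. Use Cauchy's formula on the circle $|w|=\tau=m/(m+q)$. We have $\tau\ge1/2$, $\tau^{-m}\le e^q$, and $1-\tau\ge q/(2m)$. For $0\le a\le1$,

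$$
|1-w(1-a)|\ge\max\{a,\ 1/m,\ |1-w|/2\}.
$$

Thus $\|G\|$ and $\|M^{1/2}G\|^2$ are at most $2/|1-w|$, and $\|M^{1/2}Gx\|^2\le m\,x^\top\omega(mM)x$. Taking expectations one factor at a time gives

$$
\left(\mathbb E\|GB_1G\cdots B_qGx\|^2\right)^{1/2}\le\frac{2^q\{2m\,x^\top\omega(mM)x\}^{1/2}}{|1-w|^{(q+1)/2}}.
$$

The average of $|1-w|^{-3/2}$ over the circle is $\lesssim(1-\tau)^{-1/2}$. Bound the remaining power using $|1-w|\ge1-\tau$. For an absolute $C_1$, we obtain

$$
\mathbb E\|K_qx\|^2\le C_1^q(m/q)^{q-1}m\,x^\top\omega(mM)x .
$$

Since $\binom rq\ge(r/q)^q$, a sufficiently large $C_0$ gives

$$
\sum_{q\ge2}\mathbb E\|U_qx\|^2\le\sum_{q\ge2}q(C_1\delta)^q\,x^\top\omega(mM)x\lesssim\delta^2x^\top\omega(mM)x. \tag{6}
$$

*The linear term.* Put $P_{[s]}=I+P+\cdots+P^{s-1}$. Summation by parts gives

$$
K_1=P^{m-1}B_1P_{[m]}+K',\qquad K'=\sum_{s=1}^{m-1}MP^{m-1-s}B_1P^sP_{[m-s]} .
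$$

Since $\|MP^{m-1-s}\|\le1/(m-s)$, Cauchy–Schwarz gives

$$
\mathbb E\|K'x\|^2\le2m\sum_{s=1}^{m-1}\frac{\|M^{1/2}P^sP_{[m-s]}x\|^2}{(m-s)^2}.
$$

At an eigenvalue $a$ of $M$, the matrix $\sum_sP^{2s}P_{[m-s]}^2/(m-s)^2$ has value at most $m$. Splitting the sum at $s=m/2$ also bounds this value by $4m(ma)^{-3}+me^{-ma}$. Therefore

$$
\mathbb E\|K'x\|^2\lesssim m\,x^\top\psi(mM)x,\qquad \psi(s)=\min(s,s^{-2}).
$$

Both $\psi(s)$ and $s\psi(s)$ are at most $\omega(s)$. Also $\mathbb E\|B_1P_{[m]}x\|^2\le2m\,x^\top\omega(mM)x$. Together with (6), these bounds prove (4).

For (5), take $x=M^{1/2}\theta$. Then $m\,\mathbb E\|FU_1x\|^2=\delta\,\mathbb E\|FK_1x\|^2$, and $B_1P_{[m]}x$ has the distribution of $H(I-P^m)\theta$. The contraction $P^{m-1}$ commutes with $F$ and can be dropped. This gives the first term of (5). The bound on $K'$ gives the second, and (6) with $s\omega(s)\le1$ gives the third. ∎

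**Lemma 8 (Decomposition into scales).** *There are polynomials $Q_0,\ldots,Q_{J+1}$ in $M$ that sum to $I$ and have the following properties. For $j\le J$, $O(2^j\Lambda)$ dummy runs give an unbiased estimator $\widehat Q_j$ of $Q_j$. For every $x$,*

$$
\sum_{j=0}^J\mathbb E\|\widehat Q_jx\|^2\lesssim\|x\|^2,\qquad
\sum_{j=0}^J2^{-j}\,\mathbb E\|\widehat Q_j\|_F^2\lesssim\operatorname{tr}M, \tag{7}
$$

$$
\sum_{j=0}^J2^j\,\mathbb E\|\widehat Q_jM^{1/2}x\|^2+2^{J+1}\|Q_{J+1}M^{1/2}x\|^2\lesssim\|x\|^2. \tag{8}
$$

*Proof.* For $1\le j\le J$ and $m=2^j$, put

$$
F_j=P^m-P^{3m},\qquad F_j'=2P^m-P^{3m}-P^{5m},
$$

$$
Q_j=F_j'F_j=(I-P^{4m})^2-(I-P^{2m})^2 .
$$

Set $Q_0=(I-P^4)^2$ and $Q_{J+1}=I-(I-P^{2^{J+2}})^2$. The sum telescopes to $I$. Since $0\preceq Q_{J+1}\preceq2P^{2^{J+2}}$, the last term of (8) is $\lesssim\|x\|^2$.

The matrix $Q_0$ is a fixed polynomial in $P$ multiplied on the right by $M$. Replace each $P$ by an independent copy of $I-D$, and $M$ by a further copy of $D$. Because $\mathbb E(I-D)^2\preceq I$, this gives $\mathbb E\|\widehat Q_0x\|^2\lesssim x^\top Mx$, which handles $j=0$.

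For $1\le j\le J$, estimate $F_j$ and $F_j'$ by Lemma 7, using two independent sets of $\Lambda2^j$ runs. Write the errors as $\mathcal E_j$ and $\mathcal E_j'$, and set $\widehat Q_j=(F_j'+\mathcal E_j')(F_j+\mathcal E_j)$. With $\omega_j=\omega(2^jM)$, we have $0\preceq F_j,F_j'\lesssim\omega_j$. By (4), both errors have mean square $\lesssim\omega_j/\Lambda$. Hence

$$
\mathbb E\|\widehat Q_jx\|^2\lesssim x^\top\omega_j^3x+\mathbb E\|F_j'\mathcal E_jx\|^2+\Lambda^{-2}x^\top\omega_jx. \tag{9}
$$

Each term is $\lesssim x^\top\omega_jx$, so (3) proves the first part of (7).

For the second part, sum (9) over an orthonormal basis. Symmetry of $\mathcal E_j$ gives $\mathbb E\|F_j'\mathcal E_j\|_F^2\lesssim\operatorname{tr}\omega_j^3$. Now use $2^{-j}\omega_j\preceq M$, (3), and $J\le\Lambda^2$.

For (8), replace $x$ in (9) by $M^{1/2}x$ and multiply by $2^j$. The first and third terms sum to $O(\|x\|^2)$, since $2^jM\omega_j\preceq I$. By (5), the middle terms do so as well if, for $i=1$ and $i=3$,

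$$
\sum_{j=1}^J\mathbb E\|F_j'Hx_j\|^2\lesssim\Lambda\|x\|^2,\qquad x_j=(I-P^{i2^j})x. \tag{10}
$$

Split $1,\ldots,J$ into at most $\Lambda$ intervals of length at most $\Lambda$. Let $j^*$ be the first index in the interval containing $j$. Since $\sum_j(F_j')^2\lesssim I$, each interval contributes $O(\|x\|^2)$ to $\sum_j\mathbb E\|F_j'Hx_{j^*}\|^2$.

At each eigenvalue $a$, the sequence $1-(1-a)^{i2^j}$ is nondecreasing in $[0,1]$. Its increments over the intervals therefore sum to at most one. Thus $\sum_j\|x_j-x_{j^*}\|^2\le\Lambda\|x\|^2$, and (10) follows. ∎

*Proof of Theorem 1.* Generate a copy $f$ of $f_1$ and condition on it. For a new dummy run, let

$$
e=y-z-Df=D(y-f)-g .
$$

Its conditional mean is $b=M^{1/2}\theta$, where $\theta=M^{1/2}(y-f)-\theta_0$. Both $\|\theta\|^2$ and $\mathbb E(\|e\|^2\mid f)$ are $\lesssim R+\|y-f\|^2$.

For $0\le j\le J$, we estimate $Q_jb$ from three independent ingredients: $\widehat Q_j$, the prediction $f_j$, and averages $\bar z,\bar D$ over $\Lambda2^j$ dummy runs. Here $f_0$ is another copy of $f_1$.

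Let $q_i$ be column $i$ of $\widehat Q_j$. Measure the outcomes independently with probabilities $\pi_i=\min(1,\Lambda\|q_i\|^2)$ and indicators $\chi_i$. Define

$$
\tilde y_i=f_{j,i}+\frac{\chi_i}{\pi_i}(y_i-f_{j,i}),\qquad Z_j=\widehat Q_j(\tilde y-\bar z-\bar Df).
$$

Coordinates with $\pi_i=0$ have $q_i=0$ and are omitted. Given $f$, we have $\mathbb EZ_j=Q_jb$ and

$$
\mathbb E\|Z_j\|^2\le\mathbb E\|\widehat Q_jb\|^2+\frac{\mathbb E\|\widehat Q_je\|^2}{\Lambda2^j}+\frac{\mathbb E\|y-f_j\|^2}{\Lambda}, \tag{11}
$$

where $e$ is independent of $\widehat Q_j$. Let $Z_{J+1}=Q_{J+1}b$, which can be computed by measuring every outcome.

Use independent randomness for the different $Z_j$. Draw independent $\zeta_j\sim\operatorname{Bernoulli}(2^{-j})$, and compute $Z_j$ only when $\zeta_j=1$. With one more dummy run, set

$$
\widehat y=z+Df+\sum_{j=0}^{J+1}2^j\zeta_jZ_j .
$$

Given $f$, the terms are independent and the mean is $(y-b)+b=y$. By (7), (8), (11), and Lemma 6, the unconditional error satisfies

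$$
\mathbb E\|\widehat y-y\|^2\le\mathbb E\|e\|^2+\sum_j2^j\,\mathbb E\|Z_j\|^2\lesssim R .
$$

By Lemma 6 and (7), the cost is

$$
\lesssim kL^{3/2}+J\Lambda k+\Lambda\operatorname{tr}M+2^{-J}n\lesssim kL^{3/2}.
$$

Average a sufficiently large absolute number of independent copies, so that the mean squared error is at most $R$. After unblinding, report $\widehat T=h^\top\widehat y$ with the real code. This is unbiased for every $(h,y)$, and (1) gives $v'(y)\le4R/(n-1)\le v(y)$. Averaging over $Y$ proves the last assertion. ∎

### A.2 Proof of Theorem 2

Put

$$
J=\left\lfloor\frac{\log_2(1/\rho)}{20}\right\rfloor,\qquad k=\lfloor\rho n/3\rfloor,\qquad b=kJ,\qquad R=J^2b .
$$

Take $\rho_0$ small enough that $J$ exceeds a large absolute constant, and $n$ large enough that $k\ge J$. Then $2^{20J}\le n/k\le2^{20J+23}$.

*The main outcomes.* For each level $j=1,\ldots,J$, take $2^j$ groups of $b$ independent standard normal variables $\xi_{jl}$. Their total number is $d<2^{J+1}b$. Let $m$ be the least power of two above $d$, so $m\le n/2$.

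A Hadamard matrix supplies $d$ orthonormal vectors $u_{jl}\in\mathbb R^m$ with zero sums and entries $\pm m^{-1/2}$. We extend vectors in $\mathbb R^m$ by zeros when needed. The first $m$ outcomes are

$$
(Y_1,\ldots,Y_m)^\top=\sum_{j,l}2^{-j}\xi_{jl}u_{jl}+\nu,\qquad \nu\sim N\{0,(R/m)I_m\}.
$$

Define two kinds of *item*.

- A *hint* is one of $\lceil n/k\rceil$ vectors $\nu+\eta_t$. The $\eta_t$ have the distribution of $\nu$, and $\xi,\nu,\eta_1,\eta_2,\ldots$ are independent.
- A *table entry* is a number $a^\top\xi_G$, where $G$ is a group and $a\in\mathbb Z^b$ has $\|a\|_1\le2b$.

There are at most $\lceil n/k\rceil+2^{J+1}2^b\binom{3b}b\le2^{5b}$ items.

*The remaining outcomes.* Assign each item $k$ holders, chosen independently and uniformly from the other $n'=n-m$ participants. Fix $1\le t\le4^Jk$ and put $s=\lceil2t/k\rceil$. The probability that some $t$-set contains all holders of $s$ items is at most

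$$
\binom{n'}t2^{5bs}(t/n')^{ks}\le\{2^{5b}(et/n')^{k/2}\}^s\le2^{-3b},
$$

because $t\le ks/2$ and $et/n'\le2^{-16J}$. These probabilities sum to less than one. We can therefore fix an assignment in which every set of size $t\le4^Jk$ contains all holders of at most $2t/k$ items.

Encode each item in $\mathbb R/\mathbb Z$ by a Borel injection. Split it into $k$ shares by drawing $k-1$ independent uniform shares and choosing the last to give the correct sum. Do this independently for each item, and give one share to each holder. The outcome of each of the $n'$ participants is a Borel injective encoding of that participant's shares in $[0,n^{-2}]$.

Measuring all holders reveals an item. If any holder is missing, the observed shares of that item are independent uniform noise.

*An unblinded procedure.* Choose a level uniformly, and then a group $G$ uniformly within it. Put $x=(h^\top u_{jl})_{l\in G}$ and $\kappa=\|x\|_1/b$. Round each coordinate of $x/\kappa$ without bias to a neighboring integer, obtaining $a$. If $x=0$, take $a=0$. Then $\|a\|_1\le2b$ and $\kappa^2\|a\|^2\le4\|x\|^2$.

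Read the entry $a^\top\xi_G$ and a uniformly chosen hint, using at most $2k$ measurements. Form

$$
T_0=J\kappa\,a^\top\xi_G+h^\top(\nu+\eta_t).
$$

By (1), $\mathbb ET_0^2\lesssim R$ and $\mathbb ET^2\lesssim R$. The bias of $T_0$ given $(h,Y)$ is

$$
\beta=h^\top\bar\eta-\sum_{i>m}h_iY_i,
$$

where $\bar\eta$ averages all the $\eta_t$. Thus $\mathbb E\beta^2\lesssim Rk/n$.

Define $T_0$ for every $y\in\mathbb R^n$ by decoding invalid encodings as zero. Its bias $\beta(h,y)$ can be computed from the complete data. With probability $k/n$, independently, measure every outcome and subtract $(n/k)\beta(h,y)$. The resulting procedure is unbiased for all $(h,y)$ and costs at most $3k$. Hence

$$
V_U(\rho)\lesssim R/n. \tag{12}
$$

*The blinded lower bound.* Let $\mathcal F$ be generated by the seed and the measured data of a blinded unbiased procedure. By (P), on $S=s$ the conditional distribution of $\xi$ is the same as if $s$ had been fixed in advance. We claim that

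$$
d-\operatorname{tr}\operatorname{Cov}(\xi\mid\mathcal F)\lesssim(|S|+k)/\sqrt J. \tag{13}
$$

Write $t=|S|$. If $t>4^Jk$, then $d\le t/\sqrt J$ and (13) holds. Otherwise the sample reveals $r\le2t/k$ hints. Given these, the coordinates of $\nu$ are independent with variance $R/\{m(r+1)\}$.

After the main outcomes in $S$ are also observed, the diagonal entries of the posterior precision of $\xi$ at level $j$ are at most $1+4^{-j}\alpha$, where $\alpha=(r+1)t/R$. A posterior variance is at least the reciprocal of the corresponding diagonal precision. By (3), the total reduction in variance is therefore at most

$$
\sum_j2^jb\min(1,4^{-j}\alpha)\le4b\sqrt\alpha\le4(2t+k)/\sqrt J .
$$

Each table entry is one further linear observation of a Gaussian vector with covariance at most $I$, so it reduces the trace by at most one. There are at most $2t/k\le2t/\sqrt J$ such entries. This proves (13).

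Let $\psi=\sum_{j,l}\xi_{jl}u_{jl}$, which is orthogonal to $\mathbf 1$. We may assume $\mathbb E\widehat T^2<\infty$. Unbiasedness and (1) give

$$
\mathbb E(\widehat T\,h^\top\psi)=\frac n{n-1}\mathbb E(Y^\top\psi)\ge Jb .
$$

Blinding makes $h$ independent of $(\mathcal F,\xi)$. Conditioning on $(h,\mathcal F)$, and applying Cauchy–Schwarz and (13), we obtain

$$
J^2b^2\le2\,\mathbb E\widehat T^2\ \mathbb E\|\mathbb E(\xi\mid\mathcal F)\|^2\lesssim\mathbb E\widehat T^2\ \frac{\mathbb E|S|+k}{\sqrt J}.
$$

Since $\mathbb E(\widehat T-T)^2=\mathbb E\widehat T^2-\mathbb ET^2$, there are absolute constants $c_1,C_2>0$ such that

$$
V_B(\rho')\ge\frac Rn\left(\frac{c_1kJ^{3/2}}{\rho'n+k}-C_2\right).
$$

Now $k\asymp\rho n$ and $J\asymp L$. Comparison with (12) proves both assertions for sufficiently small $c$ and $\rho_0$. ∎

### A.3 Proof of Theorem 3

Subtracting known means, assume $\mu=0$. Write $Y=\Sigma^{1/2}\xi$ with $\xi$ standard normal.

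*Lower bounds.* Let $W_S$ be spanned by the columns of $\Sigma^{1/2}$ indexed by $S$. By (P), the component of $\xi$ orthogonal to $W_S$ remains standard normal on that subspace given the code, seed, and measured data.

Fix $\lambda>0$, and let $G$ be obtained from $\Sigma^{1/2}$ by raising all eigenvalues below $\sqrt\lambda$ to $\sqrt\lambda$. Put $w=(G-\Sigma^{1/2})h$. For an unbiased procedure with finite variance, $\widehat T-T$ is orthogonal to $w^\top\xi$. Therefore

$$
\begin{aligned}
\mathbb E(\widehat T-T)^2+\mathbb E\|w\|^2
&=\mathbb E\{\widehat T-(Gh)^\top\xi\}^2\\
&\ge\mathbb E\operatorname{dist}(Gh,W_S)^2\\
&\ge\lambda\{n-\mathbb E\|\Pi_Sh\|^2\},
\end{aligned}
$$

where $\Pi_S$ projects onto $G^{-1}W_S$ and has rank $|S|$. Define

$$
\phi_\lambda(x)=\lambda-(\sqrt\lambda-\sqrt x)_+^2=\min_{0<\pi\le1}\{x(1/\pi-1)+\lambda\pi\}.
$$

If $\mathbb E\|\Pi_Sh\|^2\le nK/(n-1)$, then (1) gives

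$$
\mathbb Ev(Y)\ge\frac4{n-1}\Big\{\sum_j\phi_\lambda(\lambda_j)-\lambda(K+1)\Big\}.
$$

By Lagrange duality, the supremum of the right side over $\lambda$ is $V_\Sigma\{(K+1)/n\}$. For a blinded procedure, $S$ is independent of $h$, so we can take $K=\rho n$.

For a general procedure, fix $0<t<1/2$. If $\varepsilon$ has independent uniform signs and $g$ is standard normal, then for every fixed set $s$,

$$
\mathbb Ee^{t\|\Pi_s\varepsilon\|^2}=\mathbb Ee^{\sqrt{2t}\,g^\top\Pi_s\varepsilon}\le\mathbb Ee^{t\|\Pi_sg\|^2}=(1-2t)^{-|s|/2}.
$$

The density of $h$ relative to $\varepsilon$ is at most $n$. Summing over $s$ gives

$$
\mathbb E\{\rho^{|S|}(1-2t)^{|S|/2}e^{t\|\Pi_Sh\|^2}\}\le n(1+\rho)^n .
$$

Jensen's inequality and $-\frac12\log(1-2t)\le t+t^2/(1-2t)$ yield

$$
\mathbb E\|\Pi_Sh\|^2\le\rho n\left(1+\frac\ell t+\frac t{1-2t}\right).
$$

With $1/t=2+\ell^{-1/2}$, the right side is $\Gamma\rho n$. This proves part 2.

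*Upper bound.* Choose $s>0$ so that $\sum_jq(\lambda_j)=\rho n$, where $q(x)=\{x/(x+s^2)\}^{1/2}$. Draw $\Theta$ uniformly on $(0,\pi/2)$ and put $t=s^2\sin^2\Theta$. Then draw $S$ with probability proportional to $\det(\Sigma_{SS}/t)$.

Let $B_S$ be $\Sigma_{SS}^{-1}$ padded with zeros. Theorem 1 of Mutný et al. (2020) states that $\mathbb E(B_S\mid t)=(\Sigma+tI)^{-1}$. Integrating over $\Theta$ gives

$$
\mathbb EB_S=M^{-1},\qquad M=\{\Sigma(\Sigma+s^2I)\}^{1/2}.
$$

Hence $\widehat y=MB_Sy$ is unbiased for every $y$, and $\mathbb E|S|=\operatorname{tr}(\Sigma M^{-1})=\rho n$. Since $B_S\Sigma B_S=B_S$, the error covariance is $M-\Sigma$. Reporting $h^\top\widehat y$ gives

$$
V_B(\rho)\le\frac4{n-1}\operatorname{tr}(M-\Sigma). \tag{14}
$$

Put $a=2-\sqrt2$ and $\lambda=s^2/a^2$, so that $c_0=a(2-a)=1-a^2/2$. We claim that

$$
\sqrt{x(x+s^2)}-x+c_0\lambda q(x)\le\phi_\lambda(x). \tag{15}
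$$

By scaling, take $\lambda=1$. For $x\ge1$, the left side is at most $a^2/2+c_0=1$. For $x\le1$, it equals $\sqrt x\,(u+c_0/u)-x$, where $u=\sqrt{x+a^2}\in[a,2-a]$. On this interval $u+c_0/u\le2$, which proves (15).

Summing over eigenvalues gives $\operatorname{tr}(M-\Sigma)\le\sum_j\phi_\lambda(\lambda_j)-\lambda c_0\rho n$. By (14) and weak duality, $V_B(\rho)\le V_\Sigma(c_0\rho)$. The final assertion combines parts 1 and 2. ∎

### A.4 Proof of Proposition 4

Put $\gamma=\rho L^2$, so that $\Sigma=XX^\top/p+\sigma^2I$ with $\sigma^2=o(\gamma)$. Chi-squared concentration and the standard bound $\|X\|\le\sqrt n+\sqrt p+O_p(1)$ give, in the stated order of limits,

$$
\operatorname{tr}\Sigma\sim n,\qquad \max_i\Sigma_{ii}\to1,\qquad \|\Sigma\|\le\{1+o(1)\}/\gamma .
$$

Since $\operatorname{tr}\Sigma/\|\Sigma\|^{1/2}\le\operatorname{tr}\Sigma^{1/2}\le\sqrt{p\operatorname{tr}\Sigma}+n\sigma$, we have $\operatorname{tr}\Sigma^{1/2}\sim n\sqrt\gamma$.

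*Blinded procedures.* Cauchy–Schwarz gives

$$
V_\Sigma(\rho')\ge\frac4{n-1}\left\{\frac{(\operatorname{tr}\Sigma^{1/2})^2}{\rho'n}-\operatorname{tr}\Sigma\right\}.
$$

In (14), applied at $\rho'$, we have $\operatorname{tr}(M-\Sigma)\le s\operatorname{tr}\Sigma^{1/2}$ and $s\le\operatorname{tr}\Sigma^{1/2}/(\rho'n)$. For $\rho\le\rho'\le3\rho L$, the ratio $\gamma/\rho'$ tends to infinity, so $V_B(\rho')\sim4\gamma/\rho'$. Part 2 of Theorem 3 likewise gives $V_U(\rho)\ge\{2-o(1)\}L$.

*An unblinded procedure.* We use a random polytope argument of the kind introduced by Gluskin (1989). Gordon's (1985) comparison inequality states that, for a finite set $\mathcal A\subset\mathbb R^n$ of vectors of common length $r$,

$$
\mathbb E\min_{\|u\|=1}\max_{a\in\mathcal A}a^\top Xu\ge\mathbb E\max_{a\in\mathcal A}a^\top g-r\sqrt p,\qquad g\sim N(0,I_n).
$$

Let $\mathcal A$ consist of the vectors with $p$ entries equal to $1/p$ and the others zero. As $n\to\infty$, the first expectation on the right tends to $\mathbb E(g_1\mid g_1>z_\gamma)>z_\gamma$, where $z_\gamma$ is the upper $\gamma$ normal quantile. The minimum on the left is $p^{-1/2}$-Lipschitz in $X$. By Gaussian concentration, with probability tending to one, the convex hull of $X^\top\mathcal A$ contains the ball of radius $t=z_\gamma-1$. Here $t^2\sim2L$.

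For each $h$, put $\kappa=\|X^\top h\|/t$. There is then a probability vector $\alpha$, with entries at most $1/p$, such that $\kappa X^\top\alpha=X^\top h$. By (1), $\mathbb E\kappa^2\le\{1+o(1)\}np/t^2$.

Draw $m=\lfloor(1-1/L)\rho n\rfloor$ independent indices $i_l$ from $\alpha$. Independently draw $\zeta\sim\operatorname{Bernoulli}(\rho/L)$, and measure all outcomes if $\zeta=1$. The estimator

$$
\widehat T=\frac\kappa m\sum_{l=1}^mY_{i_l}+\frac{\zeta L}\rho(h-\kappa\alpha)^\top Y
$$

is unbiased and costs at most $\rho n$. Since $(h-\kappa\alpha)^\top X=0$ and $\sigma^2=\rho/L$,

$$
\mathbb E(\widehat T-T)^2\le\frac{\mathbb E\kappa^2}m\max_i\Sigma_{ii}+\mathbb E\|h-\kappa\alpha\|^2\le\{1+o(1)\}\frac{nL}2+O(n).
$$

Thus $V_U(\rho)\sim2L$.

*Weighted estimators.* In (2), let $v_i$ be the conditional variance of $Y_i$ just before its sampling decision. The right side of (2) is at least $\mathbb E\sum_i(1/\pi_i-1)v_i$. Later measurements only reduce Gaussian conditional variances, so

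$$
\mathbb E\sum_iv_i\ge\operatorname{tr}\Sigma-\mathbb E|S|\,\|\Sigma\|\ge\{1-o(1)\}n .
$$

Since $v_i\le\max_j\Sigma_{jj}$, also $\mathbb E\sum_i\sqrt{v_i}\ge\{1-o(1)\}n$. Cauchy–Schwarz and $\mathbb E\sum_i\pi_i\le\rho n$ give $\mathbb E\sum_iv_i/\pi_i\ge\{1-o(1)\}n/\rho$. Hence $V_A(\rho)\ge\{4-o(1)\}/\rho$. The choice $f_i=0$ and $\pi_i=\rho$ gives the matching upper bound. ∎
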